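\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Constrained High Dimensional Inference\\ in Arbitrary Diffusion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference for one parameter of a high dimensional model usually assumes a sparse nuisance parameter, a well conditioned information matrix, and a score with mean zero. All three can fail in continuous time network diffusion, where Yu, Gupta and Kolar left the testing problem open. We show that, for exponential transmission times, none of them is needed. Given only a bound on the total rate into each node, we construct a confidence interval for a single transmission rate that has finite sample coverage on every network. Nonnegativity of the other rates lets the interval adapt to the unknown number $s$ of parents. With $n$ informative cascades, polynomially many nodes $p$, and $s\ge\log(np)$, its length is of order $\log\min(n,s)/\sqrt n$. We prove that this is optimal, including the logarithm. The same method determines, up to constants, the number of cascades needed to estimate the whole network. For graphs of maximum degree $\Delta$, it improves the known bound from $O(\Delta^9\log^2\Delta\log p)$ to $O(\Delta^2\log^2\Delta\log p)$.
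\end{abstract}

\section{Introduction}

There is by now a standard way to test one coefficient of a high dimensional model. One fits a penalized estimator, decorrelates the score from the nuisance directions, and applies a central limit theorem. Yu, Gupta and Kolar \cite{ygk} extended this method to parameters that are known to lie in a cone. One of their applications is network diffusion, where transmission rates are nonnegative. They treated a discrete time model and left the continuous time model as an open problem.

In the continuous time model \cite{netrate} there are $p$ nodes. Once node $j$ is infected, it infects node $k$ at rate $a_{jk}\ge0$. We observe the infection times in independent cascades, but not who infected whom. For two given nodes $u$ and $v$ we want a confidence interval for $a_{uv}$ and a test of
\begin{equation}\label{eq:test}
H_0:a_{uv}=0\quad\text{versus}\quad H_A:a_{uv}>0 .
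\end{equation}

The standard argument meets three obstacles here. First, the score is not centered. The derivative of the negative log likelihood in $a_{uv}$ has mean equal to the expected time during which $u$ is infected, $v$ is not, and the hazard of $v$ is zero. Under $H_0$ this is positive whenever $u$ can be reached before $v$ and all its parents. Second, the covariates are the states of the other nodes. The unknown network generates them, so there is no reason for them to be weakly correlated. Third, a node may have a great many weak parents.

What the model offers instead is time order. If there is an edge $u\to v$, the hazard of $v$ jumps at the instant $u$ is infected. If there is only a path $u\to j\to v$, the expected hazard rises continuously. A common parent of $u$ and $v$ raises the hazard both before and after that instant. Thus $a_{uv}$ is the size of a jump, and the question is how well a large network can imitate a jump.

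In this paper we answer that question. We assume only that the total rate into each node is at most a known number $L$. Let $s$ be the number of parents of $v$, and let $\bar n$ be the expected number of cascades in which $u$ is infected before $v$ and not at the very end of the observation window. Our interval is valid in finite samples and does not use $s$. When $s\ge\log(np)$ and $\log(np)\lesssim\log^2\bar n$, its length is of order
\begin{equation}\label{eq:rate}
\frac{L\,\log\min(\bar n,s)}{\sqrt{\bar n}} .
\end{equation}
No procedure does better on the worst network, even if $s$ is known. So the parametric rate is out of reach in general, but an arbitrary network costs only one logarithm.

\subsection{Related Work}

\paragraph{High dimensional inference.}
Debiasing was introduced in \cite{zhang,vdg,jm}, and \cite{ning} gives the general theory on which \cite{ygk} builds. These works assume sparsity and eigenvalue conditions. In linear regression with unknown design covariance, \cite{caiguo} shows that root-$n$ intervals need $s\lesssim\sqrt n/\log p$, and that beyond this range intervals cannot adapt to $s$. A norm bound can take the place of sparsity if one allows for the worst case bias \cite{donoho,akk}, but the length then depends on the design.

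\paragraph{Constrained nuisance parameters.}
Sign restrictions on nuisance parameters shorten intervals in low dimensions \cite{ketz,cox}, and \cite{fry} combines constraints with orthogonalization in high dimensions. That nonnegativity regularizes a regression with positive covariates was observed in \cite{meinshausen,slawski}. That shape constraints permit adaptive intervals is known from \cite{clx}.

\paragraph{Learning networks from cascades.}
For the continuous time model, \cite{gomez} recovers a graph of degree $\Delta$ from $O(\Delta^3\log p)$ cascades under an incoherence condition. In discrete time, \cite{netrapalli} assumes correlation decay and \cite{pouget} a restricted eigenvalue condition. The best bound we know without such conditions is $O(\Delta^9\log^2\Delta\log p)$, proved in \cite{abrahao} for undirected graphs with equal rates. None of these papers gives tests or intervals for a single edge.

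\medskip
The closest works are \cite{ygk} for the problem and \cite{abrahao} for the generality of the network. We also borrow several ideas. Measuring a jump by local polynomials is the regression discontinuity method \cite{hahn}. Short time windows are used to learn graphs from dynamics in \cite{bresler}, and high order differences are used for cascades in \cite{mossel}. Our control periods balance covariates as in \cite{athey}, are predictable as in \cite{deshpande}, and are chosen by defensive forecasting \cite{vovk}. Lemma \ref{lem:abs} rests on the duality for additive processes \cite{harris}.

\subsection{Organization of the Paper}

Section \ref{sec:alg} describes the procedure. Section \ref{sec:theory} proves its validity and optimality. Section \ref{sec:rec} applies it to the whole network, and Section \ref{sec:conc} concludes. Supporting lemmas are proved in the supplementary material.

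\section{Algorithm}\label{sec:alg}

We choose the unit of time so that $L=1$. For general $L$, all rates and interval lengths below are multiplied by $L$ and all times are divided by $L$.

A cascade starts at time $0$ from one infected node, the seed. Let $t_k\in[0,\infty]$ be the infection time of node $k$. We call $k$ healthy until then. For $t>0$ put
\[
z_k(t)=\one\{t_k<t\},\qquad y_k(t)=\one\{t\le t_k\},\qquad N_k(t)=\one\{0<t_k\le t\}.
\]
The infected set is the Markov chain in which $N_k$ has intensity $y_k\lambda_k$, where
\begin{equation}
\lambda_k(t)=\sum_j a_{jk}z_j(t),\qquad a_{kk}=0 .
\end{equation}
The parameter of interest is $\alpha=a_{uv}$. It is one coordinate of
\[
\beta=(a_{jv})_{j\ne v}\in\mathcal B=\{b:b\ge0,\ \|b\|_1\le1\}.
\]

We observe $2n$ cascades on $[0,T]$, where $n\ge2$ and $2\le T<\infty$, and split them into two halves. Within a half we lay the cascades end to end. Predictability refers to this concatenated time, and $\int$ without limits is the sum over the $n$ cascades of the integral over $(0,T]$. We fix a level $\gamma\in(0,1/4)$ and set
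\[
\ell=5\log(10np/\gamma),\qquad M=\lceil\log_2n\rceil .
\]

We first replace the likelihood score. For a bounded predictable process $g$, define
\begin{equation}\label{eq:score}
U(b)=S-X^\top b,\qquad S=\int g\,dN_v,\qquad X_j=\int g\,y_vz_j\,dt,\qquad V=\int g^2y_v\,dt .
\end{equation}
Then $U(\beta)$ is a martingale integral, so it is centered even when $\beta$ lies on the boundary. To remove the nuisance parameters, we want $X_j$ to be small for every $j\neq u$. Given a cutoff $T'\le T-1$ and an order $m\ge1$, we take
\begin{equation}\label{eq:g}
g(t)=K_m(t-t_u)\one\{t_u\le T'\}-R(t)w(t),\qquad R(t)=y_u(t)y_v(t)\one\{t\le T'\}.
\end{equation}
The kernel $K_m$ extrapolates the hazard of $v$ after $t_u$ back to the instant $t_u$. The weight $w\in\{0,1\}$ selects control periods before $t_u$ in which the other nodes look as they do at $t_u$. Both are given explicitly in Section \ref{sec:weights}, and $|g|\le18m^2$.

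We call \eqref{eq:score}--\eqref{eq:g} the \emph{score of the pair $(u,v)$ with cutoff $T'$ and order $m$}. Its \emph{exposure count} is the number of cascades with $t_u<t_v$ and $t_u\le T'$. Algorithm \ref{alg} uses such scores twice, first to locate $\beta$ roughly and then to make inference on $\alpha$.

\begin{algorithm}[t]
\caption{Two-step procedure for one transmission rate}\label{alg}
\vspace{2mm}
{\bf Step 1} (first $n$ cascades)
\begin{enumerate}
\item[1.1] For each $j\ne v$ and $m=1,\dots,M$, form the score of the pair $(j,v)$ with cutoff $T-1$ and order $m$. Let $I_{jv}$ be the range of $b_j$ over all $b\in\mathcal B$ that satisfy, for every $m$,
\begin{equation}\label{eq:step1}
|U(b)|\le\eta_mV+\ell/\eta_m,\qquad \eta_m=2^{-m}/(18m).
\end{equation}
Let $\underline b_j$ be the left endpoint of $I_{jv}$, or $0$ if $I_{jv}$ is empty.
\item[1.2] Let $\hat n_1$ be the exposure count of $(u,v)$ with cutoff $T-2$. With $\Omega(t)=\one\{t_u\le T-2,\ t_u<t\le t_u+1\}$, compute
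\[
D_j=\int\Omega\,y_vz_j\,dt,\qquad J=\int\Omega\,dN_v,\qquad \bar J=J+3\sqrt{J\ell}+4\ell .
\]
\item[1.3] Put $\mathcal P=\{b\in\mathcal B:b\ge\underline b,\ D^\top b\le\bar J\}$ and $\hat\rho=(\bar J-D^\top\underline b)_+$. Choose
\[
\hat m=\Big\lceil\log_2\Big(2+\frac{\hat\rho}{\sqrt{\hat n_1+1}}\Big)\Big\rceil,\qquad
\hat\eta=\frac1{18\hat m\max(\hat m,\sqrt{\hat n_1})}.
\]
\end{enumerate}
{\bf Step 2} (last $n$ cascades)
\begin{enumerate}
\item[2.1] Form the score of the pair $(u,v)$ with cutoff $T-2$ and order $\hat m$.
\item[2.2] Report the interval
\begin{equation}\label{eq:CI}
\hat I=\big\{b_u:\ b\in\mathcal P,\ |U(b)|\le\hat\eta V+\log(4/\gamma)/\hat\eta\big\}.
\end{equation}
\item[2.3] Reject $H_0$ in \eqref{eq:test} if $0\notin\hat I$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Every endpoint in Algorithm \ref{alg} is the value of a linear program. No penalized estimator is fitted and no information matrix is inverted.
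\end{remark}

\begin{remark}
Step 1.3 is where the cone constraint gives adaptivity. Both $D$ and $\beta-\underline b$ are nonnegative, so the parts of $\beta$ missed in Step 1.1 cannot cancel. The single count $J$ therefore bounds their total exposure by $\hat\rho$.
\end{remark}

\section{Theoretical result}\label{sec:theory}

We list the assumptions in Section \ref{sec:ass} and state the main theorem in Section \ref{sec:main}. Section \ref{sec:weights} constructs $K_m$ and $w$, Section \ref{sec:power} gives the lower bound, and Section \ref{sec:proof} proves the main theorem. The letters $c$ and $C$ denote positive constants that depend at most on $\gamma$ and may change from line to line.

\subsection{Assumptions}\label{sec:ass}

\paragraph{Sampling Condition:} The cascades are independent, and their seeds have a common law. This law is unknown and arbitrary.

\paragraph{Rate Condition:} All $a_{jk}\ge0$, and $\sum_ja_{jk}\le1$ for every $k$.

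\begin{remark}
These conditions are in force throughout. The graph may be dense and may contain cycles, and the total rate out of a node is unrestricted. The Rate Condition is not a weak dependence assumption, since every network satisfies it in a suitable unit of time. None of our constants depends on $T$.
\end{remark}

\subsection{Main theorem}\label{sec:main}

The following lemma says that the score is decorrelated from all nuisance directions on every network. It replaces the eigenvalue and sparsity conditions of \cite{ning,ygk}.

Fix a pair $(u,v)$, a cutoff $T'\le T-1$ and an order $m$. Let $E=\{t_u<t_v,\ t_u\le T'\}$ and let $\hat n$ be the exposure count. Put $\bar n=n\PP(E)$ and
\begin{equation}\label{eq:d}
r_j=X_j-\hat n\one\{j=u\},\qquad
d_j=n\,\EE\Big[\one_E\int_0^1(y_vz_j)(t_u+\tau)\,d\tau\Big]\le\bar n .
\end{equation}

\begin{lemma}\label{lem:main}
With probability at least $1-10np\,e^{-\ell}$,
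\begin{gather}
|\hat n-\bar n|\le C(\sqrt{\bar n\ell}+\ell),\qquad V\le Cm^2(\bar n+\ell),\label{eq:nV}\\
|r_j|\le C\big(2^{-m}d_j+\sqrt{d_j\ell}+\ell\big)\quad\text{for all }j\ne v.\label{eq:r}
\end{gather}
\end{lemma}

\begin{proof}
We use Lemmas \ref{lem:kernel} and \ref{lem:balance} and the notation $\tau_0,Z_j,W_j$ of Section \ref{sec:weights}. For one cascade define
\[
\xi_j=\one_E\int_0^{\tau_0}K_m(\tau)\,(y_vz_j)(t_u+\tau)\,d\tau,\qquad \chi_j=\one_E\one\{t_j\le t_u\}.
\]
Almost surely no two finite infection times coincide. Summing over cascades therefore gives $\sum\chi_u=\hat n$, and $\sum\chi_j=Z_j$ for $j\neq u$. Since $Rz_u=0$, we obtain
\begin{equation}\label{eq:split}
r_u=\sum(\xi_u-\chi_u),\qquad r_j=\sum(\xi_j-\chi_j)+(Z_j-W_j)\quad(j\ne u).
\end{equation}

We begin with the mean of $\xi_j-\chi_j$. The event $E$ is determined at time $t_u$. Apply the strong Markov property there, and use Lemma \ref{lem:kernel}(iii) with the set infected at $t_u$ as the initial set. This gives
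\[
n\,|\EE(\xi_j-\chi_j)|\le8\cdot2^{-m}d_j .
\]

We next bound the variance. The function $y_vz_j$ is the indicator of an interval, so $|\xi_j|\le3$ by Lemma \ref{lem:kernel}(ii). Both $\xi_j$ and $\chi_j$ vanish outside
\[
F_j=E\cap\{t_j<t_v,\ t_j\le t_u+\tau_0\}.
\]
This event is determined at the stopping time $\max(t_u,t_j)$, and on it $v$ is then healthy. As $\lambda_v\le1$, node $v$ stays healthy for another unit of time with conditional probability at least $e^{-1}$. In that case $y_vz_j=1$ on $(t_u+\tau_0,t_u+1]$. Hence $n\PP(F_j)\le e\,d_j/(1-\tau_0)\le3d_j$.

Bernstein's inequality now shows that, outside an event of probability $(4p+2)e^{-\ell}$, the first bound in \eqref{eq:nV} holds and, for all $j\neq v$,
\[
\Big|\sum(\xi_j-\chi_j)\Big|\le8\cdot2^{-m}d_j+C(\sqrt{d_j\ell}+\ell),\qquad \sum\chi_j\le C(d_j+\ell).
\]
By Lemma \ref{lem:balance}, outside a further event of probability $2np\,e^{-\ell}$, we have $|Z_j-W_j|\le3\sqrt{Z_j\ell}+4\ell$. Substituting in \eqref{eq:split} proves \eqref{eq:r}.

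Finally, the two terms of $g$ have disjoint supports, so $V\le20m^2\hat n+W_0$. Since $Z_0\le\hat n$, we have $W_0\le C(\bar n+\ell)$, which completes \eqref{eq:nV}.
\end{proof}

We can now state the main result. For the edge of interest, write
\begin{equation}\label{eq:q}
q=\PP(t_u<t_v,\ t_u\le T-2),\qquad s=\max(1,\|\beta\|_0).
\end{equation}
The algorithm knows neither of these numbers.

\begin{theorem}\label{thm:main}
For every network and every seed law, the interval \eqref{eq:CI} satisfies $\PP(\alpha\in\hat I)\ge1-\gamma$. If $nq\ge C\ell$, then with probability at least $1-\gamma/(np)$ its length satisfies
\begin{equation}\label{eq:length}
|\hat I|\le\frac C{\sqrt{nq}}\left\{\log\min(nq,s\ell)+\min\Big(\ell,\frac{s\ell^{5/2}}{\sqrt{nq}}\Big)^{1/2}\right\}.
\end{equation}
If also $\ell\le\log^2(nq)$, then on the same event
\begin{equation}\label{eq:length2}
|\hat I|\le C\,\frac{\log\min(nq,s\ell)}{\sqrt{nq}} .
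\end{equation}
\end{theorem}

The proof is in Section \ref{sec:proof}.

\begin{remark}
The length is at most $C\{\log(nq)+\sqrt\ell\}/\sqrt{nq}$ even if every other node is a parent of $v$. For comparison, the general theory in \cite{ygk} asks for $s^6\log^2p=o(n)$, a sparse decorrelating direction, and a sparse eigenvalue condition.
\end{remark}

The constants in Algorithm \ref{alg} are conservative. For a test of asymptotically exact size, the score itself has the chi-bar-squared limit sought in \cite{ygk}.

\begin{corollary}\label{cor:clt}
Use the score of $(u,v)$ with cutoff $T-1$ and order $M$. Along any sequence of networks with $\log p=o(\log^2n)$ and $\liminf\EE[\one_E\lambda_v(t_u+)]>0$,
\[
\frac{S-\hat n\alpha}{(\int g^2\,dN_v)^{1/2}}\ \xrightarrow{d}\ N(0,1).
\]
In particular, under $H_0$ the statistic $(S_+)^2/\int g^2\,dN_v$ converges in law to $\frac12\chi_0^2+\frac12\chi_1^2$.
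\end{corollary}

The second condition only prevents the variance from degenerating. The proof is in the supplementary material.

\subsection{Weights Calculation}\label{sec:weights}

\paragraph{The kernel.}
Let $P_k$ be the Legendre polynomials, with $P_k(1)=1$. Put $\tau_0=\log(16/15)$ and
\begin{equation}\label{eq:K}
\Pi_m(x)=\sum_{k=0}^{m-1}(2k+1)P_k(1-2x),\qquad
K_m(\tau)=16e^\tau\,\Pi_m\big(16(1-e^{-\tau})\big)\one\{0<\tau\le\tau_0\}.
\end{equation}
The variable $1-e^{-\tau}$ comes from the following property, which all networks share.

\begin{lemma}\label{lem:abs}
Start the chain from any infected set, and let $j\ne v$. Let $f(\tau)$ be the probability that $j$ is infected and $v$ is healthy at time $\tau$. Then there are coefficients $\psi_k\ge0$ such that
\[
e^{2\tau}f(\tau)=\sum_{k\ge0}\psi_k(1-e^{-\tau})^k,\qquad\tau\ge0 .
\]
\end{lemma}

Because the coefficients are nonnegative, the extrapolation error is exponentially small relative to $f$ itself.

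\begin{lemma}\label{lem:kernel}
For every $m\ge1$:
\begin{enumerate}
\item[(i)] $|K_m|\le18m^2$ and $16m^2\le\int_0^{\tau_0}K_m^2\,d\tau\le20m^2$;
\item[(ii)] the integral of $K_m$ over any interval has absolute value at most $3$;
\item[(iii)] for every $f$ as in Lemma \ref{lem:abs},
$\big|\int_0^{\tau_0}K_mf\,d\tau-f(0)\big|\le8\cdot2^{-m}\int_0^1f\,d\tau$.
\end{enumerate}
\end{lemma}

\paragraph{The control periods.}
The ideal choice of $w$ is the unknown hazard $\lambda_u$. We do not estimate it, and instead balance the covariates directly. Add the constant covariate $z_0\equiv1$, and let $j$ run over $0$ and the nodes other than $u$ and $v$. Let $\mathcal Z=\{\pm2^{-i}:1\le i\le M\}$. In concatenated time, define
\[
Z_j(t)=\int_0^tRz_j\,dN_u,\qquad W_j(t)=\int_0^tRz_jw\,dt',\qquad
G_{j\zeta}(t)=(1+\zeta)^{Z_j(t)}e^{-\zeta W_j(t)},
\]
and choose
\begin{equation}\label{eq:w}
w(t)=\one\{\Psi(t)>0\},\qquad \Psi(t)=\sum_j\sum_{\zeta\in\mathcal Z}\zeta\,z_j(t)\,G_{j\zeta}(t-).
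\end{equation}
This rule is well defined. On each of the finitely many intervals where $R$ and all $z_j$ are constant, $\Psi$ decreases strictly while $Rw=1$ and is constant otherwise. So $w$ equals $1$ as long as $\Psi$ stays positive, and equals $0$ for the rest of the interval. The process $\Psi$ is adapted and left continuous, so $w$ is predictable. We write $Z_j$ and $W_j$ for the final values.

\begin{lemma}\label{lem:balance}
With probability at least $1-2np\,e^{-\ell}$, we have $|Z_j-W_j|\le3\sqrt{Z_j\ell}+4\ell$ for all $j$.
\end{lemma}

\subsection{Power analysis}\label{sec:power}

By Theorem \ref{thm:main}, the test in Step 2.3 has level $\gamma$. It has power at least $1-2\gamma$ once $\alpha$ exceeds the bound \eqref{eq:length}. One might suspect that the logarithm in this bound is an artifact of the extrapolation. It is not: a network of size $C^r$ can imitate an edge so well that the information about it drops by a factor of $r^2$.

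\begin{lemma}\label{lem:hard}
There is an absolute constant $C_1\ge2$ with the following property. Let $T\ge3$ and $0<q\le1/2$, let $r\ge1$ be an integer, and let $0<\alpha\le C_1^{-r}$. On at most $C_1^r$ nodes there are a seed law and two rate matrices $A^0,A^1$ satisfying the Rate Condition such that:
\begin{enumerate}
\item[(i)] they differ only in the rates into $v$, and $v$ has no outgoing edges and is never the seed;
\item[(ii)] $a^0_{uv}=0$ and $a^1_{uv}=\alpha$, and the probability in \eqref{eq:q} equals $q$ under both;
\item[(iii)] the laws of one cascade satisfy $\mathrm{KL}(P^1\|P^0)\le32\,q\alpha^2/r^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $T\ge3$, $q\le1/2$, $s\le p$ and $\min(nq,s)\ge C$. There are two networks on $p$ nodes with exposure probability $q$, in which $v$ has at most $s$ parents, such that
\[
a^0_{uv}=0,\qquad a^1_{uv}\ge c\,\frac{\log\min(nq,s)}{\sqrt{nq}},
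\]
and the following hold for $2n$ cascades. Every test of level $\gamma$ under $A^0$ has power at most $2\gamma$ under $A^1$. Every interval with coverage $1-\gamma$ under both networks has length at least $a^1_{uv}$, with probability at least $1-3\gamma$ under $A^0$.
\end{theorem}

\begin{proof}
Take $r=\lfloor\log\min(nq,s)/(4\log C_1)\rfloor\geq1$ and $\alpha=\gamma r/\sqrt{32nq}$. Then $r\le C_1^r\le\min(nq,s)^{1/4}$, so $\alpha\le C_1^{-r}$. Apply Lemma \ref{lem:hard} and add isolated nodes until there are $p$. The divergence for $2n$ cascades is at most $2\gamma^2$. By Pinsker's inequality, the total variation distance is at most $\gamma$. This proves the claim about tests. It also shows that under $A^0$ the interval contains both $0$ and $\alpha$ with probability at least $1-3\gamma$.
\end{proof}

For $s\ge\log(np)$ we have $\log(s\ell)\le C\log s$. Hence \eqref{eq:length2} and Theorem \ref{thm:lower} agree, which gives \eqref{eq:rate}. One interval attains this rate for all such $s$ at once.

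\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first study Step 1.1. It can be run with any node $k$ in place of $v$, which gives an interval $I_{jk}$ for every ordered pair. Let $q_{jk}=\PP(t_j<t_k,\ t_j\le T-1)$, and let $\hat n_{jk}$ be the corresponding exposure count.

\begin{lemma}\label{lem:step1}
With probability at least $1-11n^2p^3e^{-\ell}$, the following hold for all $j\ne k$:
\[
a_{jk}\in I_{jk},\qquad \hat n_{jk}\le C(nq_{jk}+\ell),\qquad
|I_{jk}|\le C\sqrt{\frac{\ell}{nq_{jk}+\ell}}\;\log\Big(2+\frac{nq_{jk}}\ell\Big).
\]
\end{lemma}

\begin{proof}
Since $\eta_m|g|\le m2^{-m}\le1$, Lemma \ref{lem:exp}(i) shows that the true rates violate a given inequality \eqref{eq:step1} with probability at most $2e^{-\ell}$. Take a union bound over these events and those of Lemma \ref{lem:main}, for all pairs and all $m\le M\le n$. This gives the stated probability and the first two claims.

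Put $\bar n=nq_{jk}$. If $\bar n\le C\ell$, the third claim holds because $I_{jk}\subseteq[0,1]$. Otherwise $\hat n_{jk}\ge\bar n/2$, and we use the order $m=\lceil\frac12\log_2(\bar n/\ell)\rceil\in[1,M]$. If $b,b'\in\mathcal B$ both satisfy \eqref{eq:step1}, then
\[
\hat n_{jk}|b_j-b_j'|\le2(\eta_mV+\ell/\eta_m)+2\|r\|_\infty
\le C\big(m2^{-m}\bar n+m2^m\ell+\sqrt{\bar n\ell}\big)\le Cm\sqrt{\bar n\ell}.\qedhere
\]
\end{proof}

We now prove the theorem. Let $d_j$ be as in \eqref{eq:d} with cutoff $T-2$, so that $\EE D_j=d_j$. Let $\mathcal G$ be the event that the conclusions of Lemma \ref{lem:step1} hold and
\begin{equation}\label{eq:G}
\begin{gathered}
|J-D^\top\beta|\le3\sqrt{J\ell}+4\ell,\qquad|\hat n_1-nq|\le C(\sqrt{nq\ell}+\ell),\\
d_j\le C(D_j+\ell)\quad\text{for all }j\neq v .
\end{gathered}
\end{equation}
The first inequality is Lemma \ref{lem:exp}(iii). The others follow from Bernstein's inequality for variables in $[0,1]$. By the definition of $\ell$, we get $\PP(\mathcal G^c)\le\gamma/(2np)$.

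\paragraph{Coverage.}
On $\mathcal G$ we have $\beta\in\mathcal P$. Given the first half, $\hat m$ and $\hat\eta$ are constants with $\hat\eta|g|\le1$. By Lemma \ref{lem:exp}(i), $\beta$ violates the inequality in \eqref{eq:CI} with probability at most $\gamma/2$. Hence $\PP(\alpha\notin\hat I)\le\gamma$.

\paragraph{The undetected exposure.}
Assume $nq\ge C\ell$ and work on $\mathcal G$, so that $nq/2\le\hat n_1\le2nq$. Since $J\le\hat n_1$,
\begin{equation}\label{eq:rho0}
\hat\rho\le C\sqrt{nq\ell}+\sum_jD_j(\beta_j-\underline b_j).
\end{equation}
Each $D_j\le\hat n_1$, so the sum is at most $\hat n_1$. Also $0\le\underline b_j\le\beta_j$, so only the parents of $v$ contribute to it.

A cascade that contributes to $D_j$ has $t_j<t_v$ and $t_j<t_u+1\le T-1$. Therefore $D_j\le\min(\hat n_1,\hat n_{jv})\le\sqrt{\hat n_1\hat n_{jv}}$. Lemma \ref{lem:step1} and the bound $\log(2+n)\le\ell$ give
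\[
D_j(\beta_j-\underline b_j)\le\sqrt{\hat n_1\hat n_{jv}}\;|I_{jv}|\le C\sqrt{nq}\,\ell^{3/2}.
\]
Using both bounds in \eqref{eq:rho0}, we find
\begin{equation}\label{eq:rho}
\hat\rho\le C\rho,\qquad\text{where}\quad\rho=\min\big(nq,\ s\ell^{3/2}\sqrt{nq}\big)\ge\ell .
\end{equation}
It follows from the definition of $\hat m$ that
\begin{equation}\label{eq:m}
\hat m\le C\log\min(nq,s\ell),\qquad 2^{-\hat m}\hat\rho\le C\sqrt{nq}.
\end{equation}

\paragraph{Length.}
Apply Lemma \ref{lem:main} to the second half, conditionally on the first, with order $\hat m$. It fails with probability at most $\gamma/(2np)$. When it holds, $\hat n\ge nq/2$. Since $\hat m\le C\sqrt{nq}$, we also have
\begin{equation}\label{eq:noise}
\hat\eta V+\log(4/\gamma)/\hat\eta\le C\hat m\sqrt{nq}.
\end{equation}

Take $b\in\mathcal P$ and put $\delta=b-\underline b$. Then $\delta\ge0$, $\|\delta\|_1\le1$ and $D^\top\delta\le\hat\rho$. By \eqref{eq:G}, $d^\top\delta\le C(\hat\rho+\ell)$. We combine \eqref{eq:r} with the Cauchy--Schwarz inequality, and then use \eqref{eq:rho} and \eqref{eq:m}:
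\begin{equation}\label{eq:bias}
|r^\top\delta|\le C\big(2^{-\hat m}d^\top\delta+\sqrt{\ell\,d^\top\delta}+\ell\big)\le C\big(\sqrt{nq}+\sqrt{\ell\rho}\big).
\end{equation}
For any two points $b,b'$ that are feasible in \eqref{eq:CI},
\[
\hat n(b_u-b_u')=U(b')-U(b)-r^\top(b-\underline b)+r^\top(b'-\underline b).
\]
By \eqref{eq:noise} and \eqref{eq:bias}, $|\hat I|\le C(\hat m\sqrt{nq}+\sqrt{\ell\rho})/(nq)$. This is \eqref{eq:length}.

Finally, suppose $\ell\le\log^2(nq)$. If $s\ell^{5/2}\le\sqrt{nq}$, the second term in braces in \eqref{eq:length} is at most $1$. Otherwise $\log(s\ell)\ge\frac15\log(nq)$, and that term is at most $\sqrt\ell\le5\log\min(nq,s\ell)$. This proves \eqref{eq:length2}. \qed

\section{Network Recovery}\label{sec:rec}

We now turn from one edge to the whole matrix. A rate $a_{jk}$ affects the data only if $j$ can be infected before $k$, so we ask for accuracy on the pairs that are exposed often enough.

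Let $n^*(p,q,\epsilon)$ be the least number of cascades for which some estimator has the following property. On every network and for every seed law, with probability at least $1-\gamma$, it satisfies $|\hat a_{jk}-a_{jk}|\le\epsilon$ for all pairs with $q_{jk}\ge q$.

\begin{theorem}\label{thm:rec}
For $T\ge3$, $1/p\le q\le1/2$ and $1/p\le\epsilon\le c$,
\[
n^*(p,q,\epsilon)\asymp\frac{\log^2(1/\epsilon)\,\log p}{q\,\epsilon^2}.
\]
\end{theorem}

\begin{proof}
For the upper bound, let $\hat a_{jk}$ be any point of $I_{jk}$. By Lemma \ref{lem:step1} it suffices that $nq\ge C\ell\,\epsilon^{-2}\log^2(1/\epsilon)$. At the stated sample size $n$ is polynomial in $p$, so $\ell=O(\log p)$.

For the lower bound, apply Lemma \ref{lem:hard} with $\alpha=3\epsilon$ and $r=\lfloor\log(1/(3\epsilon))/\log C_1\rfloor$. This uses at most $p/3$ nodes. Replace $v$ by $p'=\lfloor p/2\rfloor$ copies, and add isolated nodes until there are $p$. In network $k$, the $k$th copy has the incoming rates of $A^1$ and the other copies have those of $A^0$.

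The copies are independent given the remaining nodes. Hence each of these $p'$ networks has divergence at most $288\,q\epsilon^2/r^2$ per cascade from the network in which all copies use $A^0$. An estimator with error $\epsilon$ identifies $k$. Fano's inequality then gives
\[
(1-\gamma)\log p'\le288\,nq\epsilon^2/r^2+\log2,
\]
which is the claim.
\end{proof}

\begin{corollary}
Consider a connected undirected graph on $p$ nodes with degrees at most $\Delta$, where $2\le\Delta\le p$ is known, and with unit rate on every edge. For any seed law, $C\Delta^2\log^2\Delta\,\log p$ complete cascades suffice to recover the graph with probability at least $1-\gamma$.
\end{corollary}

\begin{proof}
Rescale time so that each edge has rate $1/\Delta$. New infections then occur at rate at least $1/\Delta$, so a cascade lasts at most $p\Delta$ in expectation. With $T=4p\Delta+1$, Markov's inequality gives $q_{jk}+q_{kj}\ge3/4$. By Lemma \ref{lem:step1}, both $I_{jk}$ and $I_{kj}$ contain the true rate, and one of them is shorter than $1/\Delta$. So $\{j,k\}$ is an edge exactly when one of the two intervals excludes $0$.
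\end{proof}

This lowers the exponent of $\Delta$ from $9$ in \cite{abrahao} to $2$, with no incoherence condition.

\section{Conclusion}\label{sec:conc}

We have given a finite sample test and interval for one edge of a continuous time diffusion network, without sparsity, eigenvalue or score conditions. Nonnegativity enters twice. It forces every indirect effect to be a power series with nonnegative coefficients, and it lets the data bound the parents that have not been found. The resulting rates are optimal both for one edge and for the whole network.

Several questions remain. For $s<\log(np)$, the numerators of our upper and lower bounds differ by a term of order $\log\log(np)$. We have not shown that the second term in \eqref{eq:length} is necessary when $\ell$ is much larger than $\log^2(nq)$. The length bounds use exponential transmission times, and other laws may have different rates. The constants have not been optimized, and we report no numerical experiments.

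{\small
\begin{thebibliography}{99}
\bibitem{abrahao} B.~Abrahao, F.~Chierichetti, R.~Kleinberg and A.~Panconesi. Trace complexity of network inference. \emph{KDD}, 2013.
\bibitem{abgk} P.~K. Andersen, \O.~Borgan, R.~D. Gill and N.~Keiding. \emph{Statistical Models Based on Counting Processes}. Springer, 1993.
\bibitem{akk} T.~B. Armstrong, M.~Koles\'ar and S.~Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823, 2020.
\bibitem{athey} S.~Athey, G.~W. Imbens and S.~Wager. Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem{bresler} G.~Bresler, D.~Gamarnik and D.~Shah. Learning graphical models from the Glauber dynamics. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{caiguo} T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45, 2017.
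\bibitem{clx} T.~T. Cai, M.~G. Low and Y.~Xia. Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.}, 41, 2013.
\bibitem{cox} G.~F. Cox. A simple and adaptive confidence interval when nuisance parameters satisfy an inequality. arXiv:2409.09962, 2024.
\bibitem{deshpande} Y.~Deshpande, L.~Mackey, V.~Syrgkanis and M.~Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem{donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem{fry} J.~Fry. Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002, 2026.
\bibitem{netrate} M.~Gomez-Rodriguez, D.~Balduzzi and B.~Sch\"olkopf. Uncovering the temporal dynamics of diffusion networks. \emph{ICML}, 2011.
\bibitem{gomez} M.~Gomez-Rodriguez, L.~Song, H.~Daneshmand and B.~Sch\"olkopf. Estimating diffusion networks: recovery conditions, sample complexity and soft-thresholding algorithm. \emph{J. Mach. Learn. Res.}, 17, 2016.
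\bibitem{hahn} J.~Hahn, P.~Todd and W.~van der Klaauw. Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica}, 69, 2001.
\bibitem{harris} T.~E. Harris. Additive set-valued Markov processes and graphical methods. \emph{Ann. Probab.}, 6, 1978.
\bibitem{jm} A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15, 2014.
\bibitem{ketz} P.~Ketz and A.~McCloskey. Short and simple confidence intervals when the directions of some effects are known. arXiv:2109.08222, 2021.
\bibitem{meinshausen} N.~Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. \emph{Electron. J. Stat.}, 7, 2013.
\bibitem{mossel} E.~Mossel and A.~Sridhar. Finding super-spreaders in network cascades. \emph{COLT}, 2024.
\bibitem{netrapalli} P.~Netrapalli and S.~Sanghavi. Learning the graph of epidemic cascades. \emph{SIGMETRICS}, 2012.
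\bibitem{ning} Y.~Ning and H.~Liu. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. \emph{Ann. Statist.}, 45, 2017.
\bibitem{pouget} J.~Pouget-Abadie and T.~Horel. Inferring graphs from cascades: a sparse recovery framework. \emph{ICML}, 2015.
\bibitem{slawski} M.~Slawski and M.~Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. \emph{Electron. J. Stat.}, 7, 2013.
\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.
\bibitem{vdg} S.~van de Geer, P.~B\"uhlmann, Y.~Ritov and R.~Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42, 2014.
\bibitem{vovk} V.~Vovk, A.~Takemura and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem{ygk} M.~Yu, V.~Gupta and M.~Kolar. Constrained high dimensional statistical inference. arXiv:1911.07319, 2019.
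\bibitem{zhang} C.-H. Zhang and S.~S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76, 2014.
\end{thebibliography}
}

\appendix
\section{SUPPLEMENTARY MATERIAL}

We use two groups of standard facts.

For bounded predictable $h$, the variable $\exp\{\int h\,dN_v-\int(e^h-1)y_v\lambda_v\,dt\}$ has mean one \cite{abgk}.

The Legendre polynomials \cite{szego} are orthogonal, with $\int_0^1P_k(1-2x)^2dx=1/(2k+1)$. They satisfy $(2k+1)P_k=P'_{k+1}-P'_{k-1}$. Moreover $|P_k(y)|\le1$ for $|y|\le1$, and $|P_k(y)|\le(2|y|)^k$ for real $|y|\ge1$. It follows that $\Pi_m(0)=m^2$, that $|\Pi_m|\le m^2$ on $[0,1]$, and that
\begin{equation}\label{eq:leg}
\int_0^1\Pi_m^2\,dx=m^2,\qquad\int_0^1\Pi_mQ\,dx=Q(0)\quad\text{for polynomials $Q$ of degree less than }m.
\end{equation}

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(i)] If $g$ is predictable and $\eta,x>0$ are constants with $\eta|g|\le1$, then $\PP(|U(\beta)|>\eta V+x/\eta)\le2e^{-x}$.
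\item[(ii)] If $0\le Z\le n$ and $(1+\zeta)^Ze^{-\zeta W}\le e^\ell$ for all $\zeta\in\mathcal Z$, then $|Z-W|\le3\sqrt{Z\ell}+4\ell$.
\item[(iii)] With probability at least $1-2ne^{-\ell}$, we have $|J-D^\top\beta|\le3\sqrt{J\ell}+4\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $e^y-1-y\le y^2$ for $|y|\le1$, and $\lambda_v\le1$. Taking $h=\pm\eta g$ gives $\EE\exp(\pm\eta U(\beta)-\eta^2V)\le1$. Now apply Markov's inequality.

(ii) For $|\zeta|\le1/2$ we have $\log(1+\zeta)\ge\zeta-\zeta^2$. Using both signs gives $|Z-W|\le\zeta Z+\ell/\zeta$ for each positive $\zeta\in\mathcal Z$. If $Z\le4\ell$, take $\zeta=1/2$. Otherwise $\sqrt{\ell/Z}\in[n^{-1/2},1/2]$, and we take $\zeta\in\mathcal Z$ between $\frac12\sqrt{\ell/Z}$ and $\sqrt{\ell/Z}$.

(iii) Taking $h=\Omega\log(1+\zeta)$ shows that $(1+\zeta)^Je^{-\zeta D^\top\beta}$ has mean one. Apply Markov's inequality for each of the $2M\le2n$ values of $\zeta$, and then use (ii).
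\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:abs}]
For a set $B$ of nodes, let $h_B(\tau)$ be the probability that all of $B$ is healthy at time $\tau$. Write $B+i$ for $B\cup\{i\}$. The probability that $B$ is healthy and $i$ is infected is $h_B-h_{B+i}$. The forward equation therefore reads
\[
h_B'=\sum_{k\in B}\sum_ia_{ik}(h_{B+i}-h_B).
\]
For $B\subseteq B'$ and an integer $r\ge|B'|$, put $\phi_{r,B,B'}=e^{r\tau}(h_B-h_{B'})\ge0$. Regard this as a function of $x=1-e^{-\tau}$, so that $d/dx=e^\tau d/d\tau$. Then
\begin{align*}
\frac d{dx}\phi_{r,B,B'}={}&\Big(r-\sum_{k\in B'}\sum_ia_{ik}\Big)\phi_{r+1,B,B'}
+\sum_{k\in B}\sum_ia_{ik}\,\phi_{r+1,B+i,B'+i}\\
&+\sum_{k\in B'\setminus B}\sum_ia_{ik}\,\phi_{r+1,B,B'+i}.
\end{align*}
By the Rate Condition, the right side is a nonnegative combination of functions of the same family. By induction, every derivative of every $\phi_{r,B,B'}$ is nonnegative.

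The state space is finite, so $h_B$ is entire in $\tau$. Since $\tau=-\log(1-x)$, the function $\phi_{r,B,B'}$ is analytic for $|x|<1$ and equals its Taylor series there. It remains to note that $e^{2\tau}f=\phi_{2,\{v\},\{v,j\}}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Write $k_m(x)=16\Pi_m(16x)$ for $0\le x\le1/16$. With $x=1-e^{-\tau}$ we have $K_m=e^\tau k_m$, $d\tau=e^\tau dx$ and $1\le e^\tau\le16/15$. Part (i) follows from $|k_m|\le16m^2$ and $\int_0^{1/16}k_m^2\,dx=16m^2$.

For (ii), the sum in \eqref{eq:K} telescopes to $\Pi_m(x)=(P_m'+P_{m-1}')(1-2x)$. Hence
\[
\int_0^xk_m=1-\tfrac12(P_m+P_{m-1})(1-32x)\in[0,2].
\]
So the integral of $k_m$ over any interval is at most $2$ in absolute value. Now $K_m\,d\tau=e^{2\tau}k_m\,dx$, and $e^{2\tau}$ is positive and increasing. The second mean value theorem gives the bound $2(16/15)^2<3$.

For (iii), let $\psi(x)=\sum_k\psi_kx^k$ be the series of Lemma \ref{lem:abs}. Then $\psi(0)=f(0)$ and $\int_0^{\tau_0}K_mf\,d\tau=\int_0^{1/16}k_m\psi\,dx$. By \eqref{eq:leg}, the terms with $k<m$ contribute exactly $\psi(0)$. The Cauchy--Schwarz inequality gives $\int_0^{1/16}|k_m|\,dx\le m$. As $\psi_k\ge0$, the error is at most
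\[
m\sum_{k\ge m}\psi_k16^{-k}\le m4^{-m}\psi(1/4)\le2^{-m}\psi(1/4).
\]
Since $\psi$ is nondecreasing,
\[
\psi(1/4)\le4\int_{1/4}^{1/2}\psi\,dx=4\int_{\log(4/3)}^{\log2}e^\tau f\,d\tau\le8\int_0^1f\,d\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
Let $\Phi=\sum_{j,\zeta}G_{j\zeta}$, so that $\Phi(0)\le2np$. We have $dG_{j\zeta}=\zeta Rz_jG_{j\zeta}(t-)(dN_u-w\,dt)$. Since $Ry_u=R$,
\[
d\Phi=R\Psi\,(dN_u-y_u\lambda_u\,dt)+R\Psi\,(\lambda_u-w)\,dt .
\]
The first term is a martingale increment, because $\Psi$ is bounded on the finite horizon. The second term is nonpositive by \eqref{eq:w} and $0\le\lambda_u\le1$. So the final value of $\Phi$ has mean at most $2np$, and it exceeds $e^\ell$ with probability at most $2np\,e^{-\ell}$. When it does not, Lemma \ref{lem:exp}(ii) applies to every $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
We build groups of nodes that respond smoothly to the infection of $u$. We then combine their responses to imitate a step.

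\smallskip\noindent\emph{The network.}
There is a node $o$ with $a_{ou}=1$ and $a_{ov}=1/4$, an isolated node, and $2r$ groups of $B$ nodes each. For $i=1,\dots,2r$ let $\kappa_i=\frac14+\frac i{8r}\in(\frac14,\frac12]$. Each node of group $i$ receives rate $1-\kappa_i$ from $u$, and rate $\kappa_i/B$ from every other node of its group.

Under $A^0$, each group node has rate $1/(8rB)$ into $v$, and $a_{uv}=0$. Under $A^1$ we set $a_{uv}=\alpha$, and subtract $\alpha c_i/B$ from the rate into $v$ of each node of group $i$. The real numbers $c_i$ and the size $B$ are chosen below. All other rates are zero.

The seed is $o$ with probability $\nu$, and the isolated node otherwise. Given seed $o$, the probability in \eqref{eq:q} is $\int_0^{T-2}e^{-5t/4}dt>1/2$ under both matrices. So some $\nu\le2q$ gives (ii).

\smallskip\noindent\emph{The response of a group.}
Let $H_i(\tau)$ be the healthy fraction of group $i$ at time $t_u+\tau$. It starts at $1$ and drops by $1/B$ at rate $BF_i(H_i)$, where $F_i(h)=h(1-\kappa_ih)$. The solution of $h_i'=-F_i(h_i)$ with $h_i(0)=1$ is given by
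\[
1-h_i(\tau)=\frac{(1-\kappa_i)x}{1-\kappa_ix},\qquad x=1-e^{-\tau}.
\]
The function $F_i$ is nondecreasing on $[0,1]$, because $\kappa_i\le1/2$. Therefore
\[
\frac d{d\tau}\EE(H_i-h_i)^2=-2\EE\big[(H_i-h_i)(F_i(H_i)-F_i(h_i))\big]+\frac{\EE F_i(H_i)}B\le-\frac1B\frac d{d\tau}\EE H_i .
\]
Integrating, we obtain
\begin{equation}\label{eq:mf}
\EE\big(H_i(\tau)-h_i(\tau)\big)^2\le1/B\qquad\text{for all }\tau\ge0.
\end{equation}

\smallskip\noindent\emph{Imitating a step.}
Define
\[
Q(x)=\frac{r^{-2}\,\Pi_r(x)\,(1-x)^{r+1}}{\prod_{i=1}^{2r}(1-\kappa_ix)} .
\]
On $[0,1]$ the denominator is at least $(1-x/2)^{2r}\ge(1-x)^r$. Thus $|Q|\le r^{-2}(1-x)|\Pi_r|$, and \eqref{eq:leg} gives
\begin{equation}\label{eq:Q}
\int_0^\infty Q(1-e^{-\tau})^2\,d\tau=\int_0^1\frac{Q(x)^2}{1-x}\,dx\le r^{-2}.
\end{equation}
We have $Q(0)=1$, and the numerator and denominator both have degree $2r$. So $(1-Q(x))/x$ is a proper rational function, with at most simple poles at the points $1/\kappa_i$. Its partial fraction expansion gives
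\[
Q(x)=1-\sum_{i=1}^{2r}c_i\frac{(1-\kappa_i)x}{1-\kappa_ix},\qquad
c_i=-\frac{\kappa_i}{1-\kappa_i}\cdot\frac{r^{-2}\,\Pi_r(1/\kappa_i)\,(1-1/\kappa_i)^{r+1}}{\prod_{k\ne i}(1-\kappa_k/\kappa_i)} .
\]
Since $2\le1/\kappa_i\le4$, the last numerator is at most $14^r3^{r+1}$ in absolute value. The last denominator has absolute value at least
\[
\frac{(i-1)!\,(2r-i)!}{(4r)^{2r-1}}\ge\frac{(2r-1)!}{(8r)^{2r-1}}\ge(8e)^{-(2r-1)}.
\]
Hence $\sum_i|c_i|\le C_0^r$ for an absolute constant $C_0\ge1$.

Take $B=\lceil4r^2C_0^{2r}\rceil$. Choose $C_1$ so large that $C_1^r\ge\max(2rB+4,\ 8rC_0^r)$ for all $r\geq1$. Then the network has at most $C_1^r$ nodes. For $\alpha\le C_1^{-r}$, the rates of $A^1$ are nonnegative, and those into $v$ sum to at most $\frac12+\alpha(1+C_0^r)\le1$.

\smallskip\noindent\emph{The divergence.}
The nodes other than $v$ have the same joint law under both matrices. Given their infection times and the seed $o$, the time $t_v$ has hazard $\lambda^0$ or $\lambda^1$, and both are at least $1/4$. The two hazards agree before $t_u$. At time $t_u+\tau$,
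\[
\lambda^1-\lambda^0=\alpha\Big[1-\sum_ic_i(1-H_i)\Big]=\alpha\Big[Q(x)+\sum_ic_i(H_i-h_i)\Big].
\]
Given the other nodes, $v$ is still healthy at that time with probability at most $e^{-\tau/4}$.

The divergence between two survival times censored at $T$ is the integral over $[0,T]$ of $\lambda^1\log(\lambda^1/\lambda^0)-\lambda^1+\lambda^0$ against the survival function under $\lambda^1$. This integrand is at most $(\lambda^1-\lambda^0)^2/\lambda^0$. By \eqref{eq:mf}, \eqref{eq:Q} and Minkowski's inequality,
\begin{align*}
\mathrm{KL}(P^1\|P^0)&\le4\nu\alpha^2\int_0^\infty e^{-\tau/4}\Big(2Q(1-e^{-\tau})^2+\frac{2C_0^{2r}}B\Big)d\tau\\
&\le8\nu\alpha^2\Big(\frac1{r^2}+\frac{4C_0^{2r}}B\Big)\le\frac{32\,q\alpha^2}{r^2}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
We have $S-\hat n\alpha=U(\beta)+r^\top\beta$. By Lemma \ref{lem:main} and $\ell=o(M^2)$,
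\[
r^\top\beta=O_\PP(\sqrt{n\ell})=o_\PP(M\sqrt n).
\]
Write $U(\beta)=U_1-U_2$ according to the two terms of \eqref{eq:g}. Lemma \ref{lem:balance} gives $W_0=O_\PP(n)$. So Lemma \ref{lem:exp}(i), applied to $Rw$ with $\eta=n^{-1/2}$, gives $U_2=O_\PP(\sqrt n)$.

The term $U_1$ is a sum of $n$ independent, identically distributed, centered variables bounded by $CM^2$. Since $\lambda_v$ is nondecreasing and at most $1$, their variance is
\[
\sigma^2=\EE\Big[\one_E\int_0^{\tau_0}K_M(\tau)^2(y_v\lambda_v)(t_u+\tau)\,d\tau\Big]\ge16e^{-1}M^2\,\EE[\one_E\lambda_v(t_u+)].
\]
Thus $\sigma/M$ is bounded away from zero and $M^2/(\sigma\sqrt n)\to0$. Lindeberg's theorem gives $U_1/(\sigma\sqrt n)\to N(0,1)$ in law.

The kernel part of $\int g^2dN_v$ is a sum of $n$ independent variables in $[0,CM^4]$ with mean $\sigma^2$. By Chebyshev's inequality it equals $n\sigma^2(1+o_\PP(1))$. The control part is at most $W_0+|U_2|=O_\PP(n)$, which is negligible. Slutsky's lemma completes the proof.
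\end{proof}

\end{document}
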